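# Distributed Coordination of Generators and Energy Storage with Communication Nearly Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu, Yang, Stoorvogel, and Stoustrup proved that a two-stage distributed algorithm converges asymptotically to an optimal $T$-period schedule for ramp-limited generators and lossy storage in a convex single-bus model. We give a finite communication bound for this task. Suppose that the problem is feasible and that the powers, loads, and costs of the $n$ devices have a known bound $B$. Let $\Lambda=40+\lceil\log_2(nTB/\varepsilon)\rceil$. On a fixed, reliable network with given spanning trees, our randomized algorithm sends $O(T\Lambda\log(nT\Lambda))$ expected bits over each link. Its output always satisfies all device constraints, balances the load within $\varepsilon$, and costs at most $\varepsilon$ more than the optimum. Limits, efficiencies, and per-period convex costs may be private and vary arbitrarily in time. The bound depends neither on the length of these data nor on any condition number. For $\varepsilon\le1/(6nT)$, it is optimal on radial networks up to a factor $O(\log(nT\Lambda))$. Local computation is assumed exact and is not counted.

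**Note to Practitioners**—Exchanging whole price profiles or device models becomes expensive for long horizons and large fleets. We show that two kinds of short bids, together with occasional imbalance reports, are enough. One kind changes output by a constant over an interval, and the other moves energy between two periods. This is a scaling result with very large constants. We do not claim a speedup on small systems.

**Index Terms**—Communication complexity, cutting-plane methods, distributed coordination, energy storage, randomized algorithms.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $n$, $T$ | Numbers of devices and periods |
| $D^i$, $D$ | Load profile known to node $i$, and total load |
| $p_i$, $X_i$, $C_i$ | Schedule, feasible set, and cost of device $i$ |
| $g_i(y;p)$ | Profit that device $i$ forgoes by using $p$ at prices $y$ |
| $d_j$, $\pi_j(y)$ | Power change and profit of bid $j$ |
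| $\lambda_k$, $P_k$ | Common price estimate and its shape matrix |

## I. INTRODUCTION

Storage devices and ramp limits tie the periods of a dispatch problem together. Distributed energy resources (DERs) must therefore agree on a whole profile of $T$ prices, while each knows only its own constraints. A basic question is how much they must communicate to do so.

The authors of [1] combine consensus with a diminishing-step dual gradient method. Their Theorem 2 states that a first algorithm converges to the optimal generator schedules on a connected undirected graph. A second algorithm converges to optimal storage schedules, provided that it is given the exact limit of the first. No rate is stated. In [2], asymptotic convergence is proved for another dispatch model with storage. Geometric convergence for DER coordination over time-varying networks is obtained in [3]. In [4], linear rates for proximal tracking methods are derived under strong convexity and calmness assumptions. Such rates depend on the graph and on curvature or error-bound constants.

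Bounds with at most logarithmic dependence on conditioning come from communication complexity. For two parties minimizing a sum of convex functions in dimension $d$, the authors of [5] prove an $\Omega(d\log(1/\varepsilon))$ lower bound and give a cutting-plane protocol with $\tilde O(d^2)$ bits. Here $\tilde O$ hides logarithmic factors. In [6], well-conditioned linear programs are solved by $s$ parties with $\tilde O(sd^{1.5}+d^2)$ words. In [7], two parties solve sparse box-constrained linear programs with $d$ equality constraints using $\tilde O(d^{1.5})$ bits; see also [8] for flows. A nearly linear bound for bipartite matching is proved in [9], using cutting planes that have short descriptions.

For DERs with time-varying private data, these results leave a polynomial gap. Cutting planes on the price profile use $\tilde O(T^2)$ bits per link, because device responses are dense vectors. Writing the device constraints as a sparse program raises $d$ to order $nT$. Collecting the limits at one node also takes order $nT$ numbers.

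This paper reduces the cost to $O(T\Lambda\log(nT\Lambda))$ expected bits per link, for feasible convex problems with known magnitude bounds on fixed networks (Assumptions 1 and 2). To our knowledge, no earlier bound for this model is nearly linear in $T$, polylogarithmic in $n$, and free of condition numbers. The dependence on accuracy is also nearly optimal, namely $\log(1/\varepsilon)\log\log(1/\varepsilon)$. Three points lead to the bound:

- A dense device response splits into short bids, any subset of which can be accepted. No device model has to be transmitted.
- One bid, drawn from the whole fleet in proportion to its profit, makes constant expected progress.
- Bids and imbalance reports are rounded in a common adaptive norm, so each number needs only $O(\log(nT\Lambda))$ bits.

Several ingredients have precedents. The splitting is a conformal decomposition in the sense of [10]. Sampling around a periodically refreshed reference point is the variance reduction idea of [11], and sampling by duality gaps appears in [12]. A related control of variance by the error of a tangent approximation is used for flows in [13]. Our price estimate is a soft version of the inscribed ellipsoid method [14], with a convex objective resembling that of Gaussian variational inference [15]. Quantizing successive differences goes back at least to [5].

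Section II fixes the communication model, and Section III states the problem and constructs the bids. Section IV gives the algorithm and the main theorem. Section V contains the lower bound and further device types, and Section VI concludes. The main proof occupies the two appendices.

## II. PRELIMINARIES

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. For a positive definite matrix $P$, let $\|v\|_P=(v'Pv)^{1/2}$. Thus $|v'w|\le\|v\|_P\|w\|_{P^{-1}}$.

**Assumption 1:** The communication graph is fixed and strongly connected, and its links are reliable. A spanning tree directed toward a root and one directed away from that root are given. Nodes have private randomness and can perform exact local computations, including convex minimization.

For a connected undirected graph, one spanning tree serves both purposes. Sums travel toward the root and broadcasts travel away from it. Messages are self-delimiting bit strings, and timing carries no information.

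## III. PROBLEM FORMULATION

Node $i\in\{1,\dots,n\}$ controls one device and knows a load profile $D^i\in\mathbb R^T$. Put $D=\sum_iD^i$. The problem is

$$
C^*=\min\Big\{C(p)=\sum_{i=1}^nC_i(p_i)\ :\ p_i\in X_i,\ \ \sum_{i=1}^np_i=D\Big\}.\tag{1}
$$

Here $C_i(p_i)=\sum_tC_{i,t}(p_{i,t})$, and each $C_{i,t}:\mathbb R\to\mathbb R$ is convex. The sets $X_i$ are of two types.

- For a generator with given initial output $p_{i,0}$, the set $X_i$ is defined by
$$
p^{\min}_{i,t}\le p_{i,t}\le p^{\max}_{i,t},\qquad \Delta^{\min}_{i,t}\le p_{i,t}-p_{i,t-1}\le\Delta^{\max}_{i,t}.\tag{2}
$$
- For a storage device with given initial energy $E_{i,0}$, the set $X_i$ consists of all $p_i=p_i^+-p_i^-$ such that
$$
\begin{gathered}
0\le p^\pm_{i,t}\le\bar p^\pm_{i,t},\qquad E^{\min}_{i,t}\le E_{i,t}\le E^{\max}_{i,t},\\
E_{i,t}=E_{i,t-1}-\big(p^+_{i,t}/\eta^+_{i,t}-\eta^-_{i,t}p^-_{i,t}\big)\Delta T.
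\end{gathered}\tag{3}
$$
The efficiencies $\eta^\pm_{i,t}$ and the period length $\Delta T$ are positive.

Theorem 2 of [1] concerns the case of constant parameters, strictly convex quadratic generator costs, zero storage costs, and $E_{i,T}=E_{i,0}$. Like that theorem, we treat the convex model, which does not impose $p^+_{i,t}p^-_{i,t}=0$.

**Assumption 2:** Problem (1) is feasible. All nodes know $n$, $T$, a tolerance $\varepsilon\in(0,1)$, and a number $B\ge1$ that bounds $\|D^i\|_\infty$, $\|p_i\|_\infty$, and $|C_i(p_i)|$ for all $i$ and all $p_i\in X_i$.

An *$\varepsilon$-solution* consists of schedules $p_i\in X_i$, each known to its own node, with

$$
\Big\|D-\sum_{i=1}^np_i\Big\|_\infty\le\varepsilon,\qquad C(p)\le C^*+\varepsilon.
$$

### A. Modified Problem and Elementary Bids

Let $\Lambda=40+\lceil\log_2(nTB/\varepsilon)\rceil$ and $H=2^\Lambda$, so that $H\ge2^{40}nTB/\varepsilon$. The root simulates an extra generator, numbered $0$, with $X_0=[-2nB,2nB]^T$ and $D^0=0$. Define

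$$
F_0(z)=H^7\|z\|^2,\qquad F_i(z)=C_i(z)+H^{-2}\|z\|^2\quad(i\ge1).
$$

The *best response* of device $i$ to prices $y$ is the unique minimizer of $F_i(z)-y'z$ over $X_i$. The *gap* of a schedule $p\in X_i$ is

$$
g_i(y;p)=\max_{z\in X_i}\big[F_i(p)-F_i(z)+y'(z-p)\big]\ge0.\tag{4}
$$

It is convex in $p$.

A *block* is a multiple of the indicator vector of an interval of periods. A *transfer* is a vector with at most two nonzero entries.

**Theorem 1:** Let $p\in X_i$, and let $z$ be the best response of device $i$ to $\lambda$. Then $z-p$ is a sum of at most $2T^2$ blocks or transfers $d_j$, called *bids*, with the following property. There is a vector $\kappa$ such that, with $\pi_j(y)=(y-\kappa)'d_j$, every set $J$ of bids and every $y$ satisfy

$$
p+\sum_{j\in J}d_j\in X_i,\qquad g_i\Big(y;p+\sum_{j\in J}d_j\Big)\le g_i(y;p)-\sum_{j\in J}\pi_j(y).\tag{5}
$$

Moreover,

$$
\sum_j\pi_j(y)_+\le g_i(y;p),\qquad\sum_j\pi_j(\lambda)=g_i(\lambda;p),\qquad\pi_j(\lambda)\ge0.\tag{6}
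$$

*Proof:* We first split any $e\in\mathbb R^T$, with $e_0=0$, into layers. Let $c_1<c_2<\cdots$ be its positive values and put $c_0=0$. For every $l$ and every maximal interval $I$ in $\{t:e_t\ge c_l\}$, take the layer $(c_l-c_{l-1})\mathbf 1_I$. Treat the negative values symmetrically.

There are at most $T^2$ layers, and they sum to $e$. In each layer $f$, a nonzero entry $f_t$ has the sign of $e_t$, and a nonzero difference $f_t-f_{t-1}$ has the sign of $e_t-e_{t-1}$. Hence any partial sum of layers has entries between $0$ and $e_t$, and differences between $0$ and $e_t-e_{t-1}$.

For a generator, take the layers of $z-p$ as bids. Both $p$ and $z$ satisfy (2), so $p+\sum_Jd_j$ does too.

For a storage device, choose variables in (3) that realize $p$ and $z$. Let $e$ be the energy profile of $z$ minus that of $p$, and put $b_t=e_t-e_{t-1}$. Given $\theta\in[0,1]^T$, mix the charging and discharging variables of period $t$ with weight $\theta_t$ on those of $z$. The result respects the power limits and has net power $p_t+\theta_t(z_t-p_t)$. Its energy at time $t$ is shifted from that of $p$ by $\sum_{s\le t}\theta_sb_s$.

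For each layer $f$ of $e$, put $\theta_t=(f_t-f_{t-1})/b_t$ if $b_t\ne0$, and $\theta_t=0$ otherwise. This vector is nonnegative, has at most two nonzero entries, and produces the energy shift $f$. For each $t$ with $b_t=0$, also take the $t$-th unit vector, which produces no shift.

These vectors $\theta^j$ sum to $\mathbf 1$. Any partial sum lies in $[0,1]^T$ and produces a shift between $0$ and $e_t$, so it respects the energy limits. The bids are $d_{j,t}=\theta^j_t(z_t-p_t)$.

In both cases, each entry of $p^J=p+\sum_Jd_j$ lies between $p_t$ and $z_t$. Let $\kappa_t$ be the slope of the chord of the period-$t$ term of $F_i$ between these two points, with $\kappa_t=0$ if they coincide. Convexity gives

$$F_i(p^J)\le F_i(p)+\kappa'(p^J-p),$$

with equality when $J$ contains all bids. This proves (5) and the equality in (6).

Taking $J=\{j:\pi_j(y)>0\}$ in (5) gives the first inequality in (6). Comparing it at $y=\lambda$ with the equality shows that $\pi_j(\lambda)\ge0$. ∎

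## IV. DISTRIBUTED COORDINATION APPROACH

Prices are not transmitted during bidding. Every node computes the same estimate from past broadcasts. The parameters are

$$
\begin{gathered}
\sigma=2^{-19},\qquad\alpha=2^{-26},\qquad K=2^{38}T\Lambda,\qquad L=2^{12}T^2\Lambda,\\
\delta=2^{-33}/L,\qquad\gamma=\delta/((n+1)TL),\qquad\nu=H^{-33}.
\end{gathered}
$$

For $a\in\mathbb R$ and $s\ge0$, define the smoothed hinge

$$
\chi(a,s)=\frac18\Big(a+\max_{|t|\le1}\big[ta+s(1-t^2)/2\big]\Big).
$$

It is convex, is nondecreasing in $s$, and satisfies

$$
(a+s/2)_+/8\le\chi(a,s)\le a_+/4+s/16.\tag{7}
$$

At step $k$, the pair $(\lambda_k,P_k)$ minimizes a function $V_k$ over a set $\mathcal K_k$ of pairs $(m,Q)$, where $m\in\mathbb R^T$ and $Q\succ0$. Initially,

$$
V_0(m,Q)=-\tfrac12\ln\det Q,\qquad\mathcal K_0=\{(m,Q):\|m\|^2+\operatorname{tr}Q\le H^{16}\}.
$$

Step $k$ produces two vectors $u_k,v_k$ known to all nodes, and then

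$$
\begin{aligned}
V_{k+1}(m,Q)&=V_k(m,Q)+u_k'(m-\lambda_k)+\chi\big(v_k'(m-\lambda_k),\|v_k\|_Q\big),\\
\mathcal K_{k+1}&=\big\{(m,Q)\in\mathcal K_k:\|m-\lambda_k\|^2_{P_k^{-1}}+\operatorname{tr}(P_k^{-1}Q)\le L^2\big\}.
\end{aligned}\tag{8}
$$

This minimization is convex in $(m,Q^{1/2})$ and has a unique solution (Appendix B).

The network provides three procedures. In them, $(\lambda,P)$ is the current pair and $\Omega$ is the weight of the current phase.

**REPORT** updates an estimate $\hat r=\sum_i\hat r_i$ of the imbalance $r=\sum_{i=0}^n(p_i-D^i)$. Device $i$ rounds $\Omega P^{1/2}(p_i-D^i-\hat r_i)/\gamma$ to a nearest integer vector $\xi_i$, and adds $\gamma P^{-1/2}\xi_i/\Omega$ to $\hat r_i$. The vectors $\xi_i$ are summed exactly and the sum is broadcast, so every node can update $\hat r$.

**SUM** adds the profits $\pi_j(\lambda)$ of the bids that devices have kept. Node $i$ adds its own profits to its children's values. It rounds the result upward to a floating-point number $W_i$ with relative error at most $\delta/(2n)$. The root broadcasts its value $W$.

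**DRAW** selects at most one bid in a pass toward the root. Node $i$ forwards its own bid $j$ with probability $\pi_j(\lambda)/W_i$, and the selection of child $c$ with probability $W_c/W_i$. Otherwise, or if $W_i=0$, it forwards an empty selection. The root broadcasts the result. The probabilities telescope, so bid $j$ is drawn with probability exactly $q_j=\pi_j(\lambda)/W$.

A selected bid is sent as a one-bit label and a multiple $w$ of $d_j$ with $\|w\|_P\le\sigma$, as specified in Algorithm 1. Its type and two period indices identify a subspace of dimension at most two containing $w$. The coordinates of $w$ in the $P$-orthonormal Gram–Schmidt basis of this subspace are rounded to multiples of $\delta$. The decoded vector $[w]$ satisfies $\|[w]-w\|_P\le\delta$.

**Algorithm 1: Part I (bidding)**

1. Choose any $p_i\in X_i$, with $p_0=0$. Set $\hat r_i=0$, $k=0$, and $\Omega=H^{-9}$, and initialize $V_0,\mathcal K_0$.
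2. *Start a phase.* Run REPORT. Set the remaining weight $\rho=\Omega$ and all accumulators $p_i^{\rm new}=0$.
3. *Start a step.* If $k=K$, abandon the attempt and return to line 1. Otherwise put $(\lambda,P)=(\lambda_k,P_k)$ and $u_k=v_k=0$.
4. Each device applies Theorem 1 to $p_i$ and $\lambda$, and keeps the bids with $\pi_j(\lambda)\ge\nu$.
5. Run SUM and set $\omega=\min\{\alpha/W,\rho\}$, where $\alpha/0=\infty$.
6. If $\omega\|\hat r\|_P>\sigma$, make a *cut step*: set $v_k=\sigma\hat r/\|\hat r\|_P$.
7. Otherwise make a *bid step*:
   - Label a kept bid *mild* if $\omega\|d_j\|_P\le\sigma q_j$, and *steep* otherwise.
   - Device $i$ forms $\tilde p_i$ by adding all its mild bids to $p_i$. It adds $(\omega/\Omega)\tilde p_i$ to $p_i^{\rm new}$.
   - Decrease $\rho$ by $\omega$, set $u_k=\frac34\omega\hat r$, and run DRAW.
   - If a mild bid $j$ is drawn, add $[\omega d_j/q_j]$ to $u_k$. If a steep bid $j$ is drawn, set $v_k=[\sigma d_j/\|d_j\|_P]$.
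8. Apply (8) and increase $k$ by one. If $\rho>0$, go to line 3.
9. Set $p_i=p_i^{\rm new}$ and double $\Omega$. If $39\Lambda$ phases are complete, run Algorithm 2. Otherwise go to line 2.

**Algorithm 2: Part II (acceptance test)**

1. Each device $i\ge1$ rounds $D^i-p_i$ entrywise to multiples of $\nu$. The sum $\hat e$ is broadcast. Put $\hat\lambda=2H^7\hat e$.
2. Each device $i\ge1$ rounds $g_i(\hat\lambda;p_i)$ upward to a multiple of $\nu$. These numbers are summed and the sum is broadcast.
3. If the sum is at most $H^{-3}$, output the schedules $p_i$. Otherwise begin a new attempt at line 1 of Algorithm 1.

**Remark 1:** Every mild bid is used by its owner, whether or not it is drawn. The draw only steers the prices. By (5), each new schedule is a convex combination of points of $X_i$, so the schedules $p_i$ always satisfy the device constraints.

The main result is proved in Appendix A.

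**Theorem 2:** Under Assumptions 1 and 2, Algorithms 1 and 2 have the following properties.

1. Each attempt sends $O(T\Lambda\log(nT\Lambda))$ bits over each link, with an absolute implied constant.
2. Every output is an $\varepsilon$-solution of (1).
3. Each attempt produces an output with probability at least $1/2$.

In particular, the expected communication is $O(T\Lambda\log(nT\Lambda))$ bits per link, and more than $j$ attempts are needed with probability at most $2^{-j}$.

**Remark 2:** The improvement over [1] is in the guarantee and in communication. In return, the method uses spanning trees, randomness, and the bounds in Assumption 2. An attempt takes up to $O(T\Lambda)$ successive passes through the trees. At each step, every node solves a convex program with $O(T^2)$ variables. The constants have not been optimized.

### A. Special Case with Quadratic Costs

Suppose that the generator costs are $C_{i,t}(x)=a_ix^2+b_ix+c_i$ with $a_i>0$, and that storage has zero cost. Let $p^*$ be the solution of (1) with the smallest norm. Its generator schedules are the unique optimal ones. Its storage schedules minimize $\sum_i\|p_i\|^2$ among those that complete the balance, which is the selection made by the second stage of [1].

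Let $\lambda^*$ be a multiplier for the balance constraint in (1). It exists because all constraints are polyhedral.

**Corollary 1:** In this case, under Assumptions 1 and 2, every output satisfies

$$\sum_{\text{generators }i}a_i\|p_i-p_i^*\|^2\le(1+\|\lambda^*\|_1)\varepsilon.$$

As $\varepsilon\to0$, the outputs of all devices, including storage, converge to $p^*$.

*Proof:* Put $e=D-\sum_{i\ge1}p_i$. Each $p_i^*$ minimizes $C_i(z)-\lambda^{*\prime}z$ on $X_i$. Strong convexity of the generator costs gives

$$0\le\sum_{\text{generators }i}a_i\|p_i-p_i^*\|^2\le C(p)-C^*+\lambda^{*\prime}e,$$

which proves the first claim. Combine this with (12) and the bound $\|e\|\le H^{-3}$, both proved in Appendix A. We obtain

$$\|p\|^2\le\|p^*\|^2+(2+\|\lambda^*\|)/H.$$

The outputs lie in a compact set. Each limit point is optimal and has norm at most $\|p^*\|$, so it equals $p^*$. ∎

## V. CASE STUDIES

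The two studies below are analytical. The first shows that Theorem 2 is nearly optimal, by a counting argument of the kind used in [5].

**Theorem 3:** Split the nodes into two nonempty parts, the first containing a generator. Consider any protocol that outputs an $\varepsilon$-solution with probability one. On some instance satisfying Assumption 2, it sends at least $T\log_2(B/(3\varepsilon))$ expected bits between the parts. This holds even for constant parameters and quadratic costs.

*Proof:* Give that generator the range $[0,B]$, nonbinding ramp limits, and cost $\|p_i\|^2/(TB)$. Give all other devices zero power limits. Let one node of the second part hold the entire load, drawn uniformly from $(3\varepsilon\mathbb Z\cap[0,B])^T$. There are at least $(B/(3\varepsilon))^T$ such profiles.

The generator's output is within $\varepsilon$ of the load in every period, so it identifies the profile. Once the random choices are fixed, this output depends only on the transcript between the parts. The transcripts thus form a prefix-free code for the profiles. By Kraft's inequality, their mean length is at least $T\log_2(B/(3\varepsilon))$. Averaging over the random choices completes the proof. ∎

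In a radial (tree) communication network with a generator, each link separates two such parts. For $\varepsilon\le1/(6nT)$, the lower bound is $\Omega(T\Lambda)$. Theorem 2 is then optimal for each link up to a factor $O(\log(nT\Lambda))$.

The second study concerns the resources left for future work in [1]. With continuously adjustable power, the following models are instances of (3), so Theorem 2 covers them.

- An electric vehicle has zero power limits while unplugged and a lower energy limit at departure.
- A deferrable load has $\bar p^+_{i,t}=0$ and a prescribed energy at its deadline.
- A first-order thermal load has a bounded state $x_t=a_tx_{t-1}+b_tp_t^-+w_t$, with $a_t,b_t>0$ and a locally known disturbance $w_t$. Subtracting the uncontrolled response and dividing by $a_1\cdots a_t$ gives (3).

## VI. CONCLUSIONS

Under Assumptions 1 and 2, convex multi-period coordination of generators and storage takes $O(T\Lambda\log(nT\Lambda))$ expected bits per link, however long the private device descriptions are. At high accuracy, this is within a logarithmic factor of the cost of sending the load profile once. We have not determined whether that factor is necessary, or whether a similar bound holds with line flow limits.

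## APPENDIX A: PROOF OF THEOREM 2

### A. Message Lengths

The constraints in (8) give

$$P_l\preceq L^2P_k\qquad\text{for all }l\ge k.\tag{9}$$

After a REPORT that uses $P_k$, we have $\Omega\|p_i-D^i-\hat r_i\|_{P_k}\le\gamma\sqrt T$. Measured with any later $P_l$, this quantity is at most $\delta/(n+1)$, by (9). Thus, at every step of the phase,

$$\Omega\|\hat r-r\|_P\le\delta.\tag{10}$$

At the first REPORT, $\Omega\|p_i-D^i\|_{P_0}\le H^{-9}H^8\cdot2B\sqrt T\le1$.

In a bid step, the definition of mild bids gives $\omega\|\tilde p_i-p_i\|_P\le\sigma\sum_jq_j\le\sigma$. If the next phase starts at step $l$, then (9) yields $\Omega\|p_i^{\rm new}-p_i\|_{P_l}\le KL\sigma$. Hence

$$2\Omega\|p_i^{\rm new}-D^i-\hat r_i\|_{P_l}\le2KL\sigma+2\delta\le KL.$$

All integers in REPORT are therefore at most $(n+1)(KL/\gamma+1)$ in absolute value. Each of the at most $39\Lambda$ calls costs $O(T\log(nT\Lambda))$ bits per link.

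Since $\|\lambda_k\|\le H^8$, every nonzero value in SUM lies between $\nu$ and $H^{O(1)}$. Its exponent takes $O(\log\Lambda)$ bits and its mantissa takes $O(\log(n/\delta))$ bits. A message in DRAW takes $O(\log(T/\delta))$ bits. There are at most $K=O(T\Lambda)$ steps.

Finally, Algorithm 2 sends $O(T)$ numbers of $O(\Lambda)$ bits over each link. This proves statement 1.

### B. Correctness of the Test

Let $p^*$ be any solution of (1), and put $e=D-\sum_{i\ge1}p_i$. If the test accepts, taking $z=p_i^*$ in (4) and summing gives

$$\sum_{i\ge1}\big(F_i(p_i)-F_i(p_i^*)\big)+\hat\lambda'e\le H^{-3}.\tag{11}$$

We have $\|\hat e-e\|_\infty\le n\nu$ and $\|e\|_\infty\le2nB$, so $\hat\lambda'e\ge2H^7\|e\|^2-H^{-3}$. Substituting in (11) yields

$$C(p)+H^{-2}\|p\|^2+2H^7\|e\|^2\le C^*+H^{-2}\|p^*\|^2+2H^{-3}.\tag{12}$$

The right side is at most $C^*+\varepsilon$, since $\|p^*\|^2\le nTB^2$. Hence $C(p)\le C^*+\varepsilon$. Also $2H^7\|e\|^2\le2nB+1\le H$, so $\|e\|\le H^{-3}\le\varepsilon$. With Remark 1, this proves statement 2.

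### C. Progress in One Step

Let $p_1^\circ,\dots,p_n^\circ$ minimize

$$\sum_{i\ge1}F_i(p_i)+H^7\Big\|D-\sum_{i\ge1}p_i\Big\|^2$$

over $\prod_iX_i$. Put $p_0^\circ=D-\sum_{i\ge1}p_i^\circ\in X_0$ and $y=2H^7p_0^\circ$. By first-order optimality, $p_i^\circ$ is the best response to $y$ for every $i\ge0$. Also $\|y\|\le H^8/2$. The vector $y$ is fixed and is used only in the analysis.

At a given step, define

$$G=\sum_{i=0}^ng_i(\lambda;p_i),\qquad\Gamma=\sum_{i=0}^ng_i(y;p_i),\qquad\tilde\Gamma=\sum_{i=0}^ng_i(y;\tilde p_i),$$

the last only for bid steps. The choice $z=p_i^\circ$ in (4) attains $g_i(y;p_i)$ and gives a lower bound on $g_i(\lambda;p_i)$. Since $\sum_{i\ge0}(p_i^\circ-p_i)=-r$, it follows that

$$r'(y-\lambda)\le G-\Gamma.\tag{13}$$

Let $\bar G$ be the total profit at $\lambda$ of the kept bids. By (6), $0\le G-\bar G\le2(n+1)T^2\nu$. We also have $\bar G\le W\le(1+\delta)\bar G$ and $\omega\le H^{30}$. Therefore

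$$\omega(G-\bar G)\le1/H,\qquad\omega W-\delta\le\omega\bar G\le\omega W\le\alpha.\tag{14}$$

Put $\tau=H^{-35}$ and $V_k^*=V_k(\lambda_k,P_k)$, and define

$$Z_k=V_k(y,\tau^2I)-V_k^*.$$

For the rest of this subsection, suppose that $(y,\tau^2I)\in\mathcal K_{k+1}$. This set is determined before the draw at step $k$. Then $\|y-\lambda\|_{P^{-1}}\le L$ and $\tau^2I\preceq L^2P$.

Let $u,v$ be the versions of $u_k,v_k$ obtained by omitting the rounding $[\cdot]$ and replacing $\hat r$ by $r$, while keeping all scalar coefficients. In a cut step, the coefficient of $\hat r$ is less than $\omega$. By (10),

$$\|u_k-u\|_P\le2\delta,\qquad\|v_k-v\|_P\le\delta.$$

In a cut step, $\|v\|\le\omega\|r\|\le H^{31}$. For a steep bid, $v=\theta\omega d_j/q_j$ with $0<\theta<1$, so $\|v\|\le\alpha\|d_j\|/\nu\le H^{34}$. Thus $\tau\|v\|\le1/H$ in all cases. From (7) and (8),

$$
V_{k+1}(y,\tau^2I)-V_k(y,\tau^2I)\le u'(y-\lambda)+\tfrac14\big(v'(y-\lambda)\big)_++3L\delta+1/H.\tag{15}
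$$

The parameters satisfy $4L\delta+2/H\le\alpha/16$. Moreover, $\|u_k\|_P\le3\sigma$ always, and $\|v_k\|_P\ge\sigma/2$ whenever $v_k\ne0$. So Lemma 1(ii) of Appendix B applies.

*Case 1: a cut step.* By (13) and (14), $(v'(y-\lambda))_+\le\omega G\le\alpha+1/H$. Lemma 1(ii) and (15) give

$$Z_{k+1}-Z_k\le\alpha/4+\alpha/16-7\alpha/8\le-\alpha/16.\tag{16}$$

*Case 2: a bid step.* Expectations here are conditional on the past. Let $\beta$ be the probability of drawing a steep bid. The mild bids then have total profit $\bar G-\beta W$ at $\lambda$. Using $d_j'(y-\lambda)=\pi_j(y)-\pi_j(\lambda)$, (5), and (13),

$$
\begin{aligned}
\mathbb E\,u'(y-\lambda)&=\tfrac34\omega r'(y-\lambda)+\omega\sum_{j\text{ mild}}\big(\pi_j(y)-\pi_j(\lambda)\big)\\
&\le\omega\big[\tfrac34(G-\Gamma)+\Gamma-\tilde\Gamma-\bar G+\beta W\big].
\end{aligned}
$$

By (6),

$$\mathbb E\big(v'(y-\lambda)\big)_+\le\omega\sum_{j\text{ steep}}\pi_j(y)_+\le\omega\Gamma.$$

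With (14), the expectation of the right side of (15) is therefore at most

$$\omega(\Gamma/2-\tilde\Gamma)-\omega W/4+\beta\alpha+\alpha/16.$$

Lemma 1(ii) gives $\mathbb EV_{k+1}^*-V_k^*\ge\beta\alpha-\alpha/8$. The terms in $\beta$ cancel, leaving

$$\mathbb EZ_{k+1}-Z_k\le\omega(\Gamma/2-\tilde\Gamma)-\omega W/4+3\alpha/16.\tag{17}$$

Unless the step ends its phase, $\omega W=\alpha$, and the last two terms sum to $-\alpha/16$. Whether the step ends its phase is determined before the draw.

### D. Probability of Acceptance

Before step $k$, and after any change of phase, define

$$Y_k=\rho\Gamma/2+\sum_l\omega_l\tilde\Gamma_l.$$

The sum runs over the earlier bid steps of the current phase. After the last phase, put $Y_k=\Omega\Gamma/2$, with $\Omega=H^{30}$.

A cut step leaves $Y_k$ unchanged, and a bid step changes it by $-\omega(\Gamma/2-\tilde\Gamma)$. At the end of a phase, convexity of the gaps gives

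$$\sum_l\omega_l\tilde\Gamma_l\ge\Omega\Gamma^{\rm new}=(2\Omega)\Gamma^{\rm new}/2.$$

So the change of phase cannot increase $Y_k$.

Let $U_k$ be the number of unfinished phases, and put

$$\Psi_k=Z_k+Y_k+U_k+\alpha k/16.$$

By (16) and (17), the conditional expectation of $\Psi_{k+1}$ is at most $\Psi_k$ whenever $(y,\tau^2I)\in\mathcal K_{k+1}$. For a step that ends a phase, the decrease of $U_k$ by one covers the excess, which is at most $\alpha/4$.

Initially, $(y,\tau^2I)\in\mathcal K_0$ and $Z_0\le(35+8)T\ln H$. Also $\Gamma\le3nB+6nB\sqrt T\|y\|\le H^9$, so $Y_0\le1/2$. Since $U_0=39\Lambda$, we obtain $\Psi_0\le70T\Lambda$.

Put $A=140T\Lambda$. Let $k^*$ be the first index at which $U_k=0$, $k=K$, or $\Psi_k>A$. Suppose that $k<k^*$ and $(y,\tau^2I)\in\mathcal K_k$. Then $0\le Z_k\le A$. Since $6T(1+10A)^2\le L^2$, Lemma 1(i) shows that $(y,\tau^2I)\in\mathcal K_{k+1}$.

By induction, $\Psi_{\min\{k,k^*\}}$ is a nonnegative supermartingale. Since $k^*\le K$, we have $\mathbb E\Psi_{k^*}\le A/2$. Markov's inequality gives $\Psi_{k^*}\le A$ with probability at least $1/2$.

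On this event, $k^*\le16A/\alpha<K$, so all phases are complete. The final schedules satisfy

$$\Gamma\le2AH^{-30}\le H^{-28}.$$

For $i\ge1$, strong convexity gives $H^{-2}\|p_i-p_i^\circ\|^2\le g_i(y;p_i)$, and hence $\|p_i-p_i^\circ\|\le H^{-13}$. It follows that

$$\|\hat\lambda-y\|_\infty\le2H^7n(H^{-13}+\nu)\le4nH^{-6}.$$

By (4), $g_i(\cdot\,;p_i)$ is $2BT$-Lipschitz in the maximum norm for $i\ge1$. The sum in Algorithm 2 is thus at most

$$H^{-28}+8n^2BTH^{-6}+n\nu\le H^{-3}.$$

The test accepts, which proves statement 3. ∎

## APPENDIX B: STABILITY OF THE PRICE ESTIMATE

**Lemma 1:** Each $V_k$ has a unique minimizer on $\mathcal K_k$, and the following hold.

(i) If $(m,Q)\in\mathcal K_k$ and $h=V_k(m,Q)-V_k^*$, then

$$\|m-\lambda_k\|^2_{P_k^{-1}}+\operatorname{tr}(P_k^{-1}Q)\le6T(1+10h)^2.$$

(ii) If $\|u_k\|_{P_k}\le3\sigma$, then $V_{k+1}^*\ge V_k^*-\alpha/8$. If also $\|v_k\|_{P_k}\ge\sigma/2$, then $V_{k+1}^*\ge V_k^*+7\alpha/8$.

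*Proof:* We first prove that, for $s_1,s_2\ge0$,

$$
\chi\Big(\frac{a_1+a_2}2,\sqrt{s_1s_2+(a_1-a_2)^2/8}\Big)\le\frac{\chi(a_1,s_1)+\chi(a_2,s_2)}2.\tag{18}
$$

It suffices to treat the maximum in the definition of $\chi$. Write $a_{1,2}=a\pm b$ and $s_{1,2}=s\pm c$. Fix $|t|\le1$, and put $\zeta=(1-t^2)/2$ and $z=b-tc$.

For $|\theta|\le1$, the numbers $t\pm\theta\zeta$ lie in $[-1,1]$. Using them in the two maxima on the right of (18) shows that their average is at least

$$ta+\zeta\big[s(1-\theta^2\zeta/2)+\theta z\big]\ge ta+\zeta\big[s\sqrt{1-\theta^2}+\theta z\big].$$

The best $\theta$ makes the last bracket equal to $\sqrt{s^2+z^2}$. Since $|b|\le|c|+|z|$,

$$s^2+z^2=s_1s_2+c^2+z^2\ge s_1s_2+b^2/2.$$

Maximizing over $t$ proves (18).

The set $\mathcal K_k$ is bounded and nonempty; for $k\ge1$ it contains the previous minimizer. Its closure adds only pairs with singular $Q$, near which $V_k$ tends to infinity. So a minimizer $(\lambda_k,P_k)$ exists.

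A linear change of coordinates preserves the form of the problem and shifts $V_k$ by a constant. We may therefore assume $P_k=I$. Each constraint defining $\mathcal K_k$ bounds a sum of terms

$$(f'm-b)^2+\|f\|_Q^2.\tag{19}$$

Fix $(m,Q)\in\mathcal K_k$, define $h$ as in (i), and put $w=m-\lambda_k$ and $S=Q^{1/2}$. Consider the path

$$\big(\lambda_k+\theta w,\ ((1-\theta)I+\theta S)^2\big),\qquad0\le\theta\le1.\tag{20}$$

Along it, $V_k$ and all terms (19) are convex in $\theta$. In particular, the path stays in $\mathcal K_k$.

Suppose first that $h\le1/10$, and let $s_t$ be the eigenvalues of $S$. At $\theta=1/2$, evaluate the determinant exactly and bound the other terms by convexity. Minimality gives

$$\sum_t\ln\frac{1+s_t}{2\sqrt{s_t}}\le h/2.\tag{21}$$

Each summand is nonnegative, and $e^{1/10}<9/8$. Hence $1/2\le s_t\le2$.

Next consider the pair $(\lambda_k+w/2,\ S+ww'/8)$. For every $f$,

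$$f'(S+ww'/8)f\le\|f\|\,\|f\|_Q+(f'w)^2/8.$$

Each term (19) at this pair is therefore at most the average of its values at $(\lambda_k,I)$ and $(m,Q)$. So the pair is feasible. By (18), each hinge term of $V_k$ is also at most the corresponding average.

Since $\det(S+ww'/8)=(1+w'S^{-1}w/8)\det S$, minimality gives

$$\ln(1+w'S^{-1}w/8)\le h.\tag{22}$$

We conclude that

$$h\le1/10\quad\Longrightarrow\quad\tfrac12I\preceq S\preceq2I,\qquad\|w\|^2\le16(e^h-1)\le17h.\tag{23}$$

For $h=0$, (21) and (22) give $S=I$ and $w=0$, which proves uniqueness.

For general $h$, choose $0<t\le1/10$ and take $\theta=t/(t+h)$ in (20). The value there exceeds $V_k^*$ by at most $t$. Applying (23) to that point gives

$$\|w\|\le\sqrt{17t}\,(1+h/t),\qquad S\preceq2(1+h/t)I.\tag{24}$$

Taking $t=1/10$ proves (i).

For (ii), take $t=612\sigma^2$ in (24). Then

$$|u_k'w|\le306\sigma^2+h/2\le\alpha/8+h/2.$$

On $\mathcal K_{k+1}\subseteq\mathcal K_k$, it follows that

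$$V_{k+1}(m,Q)\ge V_k^*-\alpha/8+h/2+\chi(v_k'w,\|Sv_k\|).$$

The last two terms are nonnegative, which proves the first claim of (ii).

Now let $\|v_k\|\ge\sigma/2$. If $h\ge1/1088$, then $h/2\ge\alpha$. Otherwise, (23) gives $\|w\|\le1/8$ and $\|Sv_k\|\ge\|v_k\|/2$. By (7), the hinge term is then at least $\|v_k\|/64\ge\alpha$. In both cases $V_{k+1}(m,Q)\ge V_k^*+7\alpha/8$. ∎
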